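# A Short Proof of the Super Robustness of $L^p$ Estimation, when $p<1$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The breakdown point of a translation-equivariant location estimator cannot exceed one half. Gao showed that the $L^p$ estimator with $p<1$ nevertheless recovers a translation exactly from a minority of good observations, provided the sizes of the outlier errors are spread out. He also gave an explicit sufficient number of good observations.

This paper proves his bound by counting outliers in the level sets of a single function. The argument gives a bound at least as strong and removes his restriction on the ratio of the gaps between error sizes. The same estimate then applies to uniform noise, plane rotations, Euclidean transforms and scaling.

## 1. The Estimation Problem

Fix $0<p<1$. Given inputs $I_1,\dots,I_N$ and outputs $O_1,\dots,O_N$ in a Euclidean space, the $L^p$ estimator minimizes

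$$D_T=\sum_{i=1}^N|O_i-T(I_i)|^p$$

over a group of transformations $T$. The first $n$ observations are good: $O_i=T_b(I_i)$, where $T_b$ is the ideal transformation. The other $M=N-n$ are noise, with error sizes $d_i=|O_{n+i}-T_b(I_{n+i})|$. The terminology follows Gao [1].

**Robustness** The estimation error stays bounded, however a noise minority is placed.

**Super robustness** The error stays bounded for a suitably distributed noise majority.

**Strict** Either property is strict if the error is zero.

The main result of [1] is its inequality (34). Suppose that $0=d_0<d_1<\dots<d_M$. Let $s$ and $S$ be the smallest and largest gaps $d_i-d_{i-1}$, and put $R=S/s$. *If $R^p<2$ and*

$$n>p\left(\frac{1-p^2}{2-R^p}\right)^{(1-p)/p}\frac{d_M}{s}+1+R^p, \tag{1}$$

*then $T_b$ minimizes $D_T$ over all translations.*

The proof in [1] splits the sorted errors into two groups and bounds them by different chains of estimates, one involving an infinite binomial series. The calculation is then redone for uniform noise and for rotations. Here one counting step, inequality (5), replaces these estimates. The whole proof of (1) consists of Section 2 and the part of Section 3 before 3.1. The remaining sections treat the other claims of [1].

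The reduction in Section 2 is Gao's, and his proof ends with a one-variable maximization of the same form as ours. The counting step uses the standard layer-cake formula [5]. Controlling a sum by counts in intervals is also the idea behind Koksma's inequality [6].

Among related works, the abstract of Gao's sequel [2] announces statistical and small-$p$ versions of super robustness. Wang, Xu and Tang [3] find $L^p$ recovery thresholds for Gaussian linear models. Orozco Bohorquez, Khoo and Ying [4] recover rotations from a majority of random outliers when $p=1$.

## 2. Strict Robustness for Translations

Suppose that $T-T_b$ is a constant vector of length $t>0$. Under $T$, each good observation has residual $t$. By the triangle inequality, the $i$-th noise observation has residual at least $|d_i-t|$. Hence

$$D_T-D_{T_b}\ge t^p\Big(n-\sum_{i=1}^M g_t(d_i)\Big),\qquad g_t(x)=\frac{x^p-|x-t|^p}{t^p}. \tag{2}$$

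On $[0,t]$, the function $g_t(x)=(x/t)^p-(1-x/t)^p$ increases from $-1$ to $1$ and vanishes at $t/2$. Beyond $t$ it is positive, and it decreases because $x^p$ is concave. In particular, $|g_t|\le1$.

Thus *$T_b$ is a minimizer when $n\ge M$, and the only one when $n>M$.*

## 3. Strict Super Robustness for Translations

Let $\mu(J)$ count the errors $d_1,\dots,d_M$ that lie in $J$. An interval in $[0,d_M]$ containing $m$ of them has length between $(m-1)s$ and $(m+1)S$. So, with $L=d_M$ and $\Delta=1$,

$$\frac{|J|}{S}-\Delta\le\mu(J)\le\frac{|J|}{s}+\Delta\qquad\text{for every interval }J\subseteq[0,L]. \tag{3}$$

Nothing else about the noise is needed. We show that *every measure $\mu$ on $[0,L]$ satisfying (3) obeys, for all $t>0$,*

$$\int g_t\,d\mu\le K:=2\Delta+p\left(\frac{1-p^2}{\kappa}\right)^{(1-p)/p}\frac Ls,\qquad\text{where }\ \kappa=2^{-p}+\frac{1-2^{-p}}{R},\quad R=\frac Ss. \tag{4}$$

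We may assume $t\le L$, since $g_t\le g_L$ on $[0,L]$ when $t>L$.

For $0<y<1$, the subsets $\{g_t>y\}$ and $\{g_t<-y\}$ of $[0,L]$ are intervals. Apply (3) to them and integrate over $y$:

$$\int g_t\,d\mu=\int_0^1\big(\mu\{g_t>y\}-\mu\{g_t<-y\}\big)\,dy\le2\Delta+\frac1s\int_{t/2}^Lg_t\,dx-\frac1S\int_0^{t/2}|g_t|\,dx. \tag{5}$$

The last integral equals $(1-2^{-p})t/(p+1)$. The one before it equals

$$\frac{L^{p+1}-(L-t)^{p+1}}{(p+1)t^p}-\frac{2^{-p}t}{p+1},$$

whose first term is at most $L^pt^{1-p}$ by the mean value theorem. Therefore

$$\int g_t\,d\mu\le2\Delta+\frac1s\Big(L^pt^{1-p}-\frac{\kappa t}{p+1}\Big).$$

Put $\lambda=(1-p^2)/\kappa$. The weighted arithmetic-geometric mean inequality gives

$$L^pt^{1-p}=\big(\lambda^{(1-p)/p}L\big)^p\,(t/\lambda)^{1-p}\le p\lambda^{(1-p)/p}L+\frac{\kappa t}{p+1},$$

which proves (4).

By (2), **the ideal translation is the unique minimizer whenever $n>K$.**

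This contains Gao's result. Indeed,

$$1-\kappa=(1-2^{-p})(1-1/R)\le p\ln R\le R^p-1,$$

so $\kappa\ge2-R^p$. Also $2\Delta=2\le1+R^p$. Hence $K$ is at most the right side of (1) when $R^p<2$. ∎

### 3.1 Equal gaps

If $R=1$, then $\kappa=1$ and $L/s=M$. The condition becomes

$$n>p(1-p^2)^{(1-p)/p}M+2,$$

which is (29) of [1]. In particular, $n>pM+2$ suffices.

### 3.2 Unequal gaps and exceptional observations

Since $\kappa\ge2^{-p}$, the condition

$$n>2p\,d_M/s+2 \tag{6}$$

suffices for every $R$. Thus the restriction $R^p<2$ is unnecessary.

The devices in Section 3.2 of [1] remain available. Because $|g_t|\le1$, setting an error aside or inserting an artificial one costs at most one good observation. If the noise is divided into groups, the bounds for the groups add.

### 3.3 Uniformly distributed errors

Let the $d_i$ be independent, with distribution function $F$ and empirical distribution function $F_M$. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [7] states that

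$$P\big(\sup_x|F_M(x)-F(x)|>\varepsilon\big)\le2e^{-2M\varepsilon^2}. \tag{7}$$

Suppose that $F$ is uniform on $[0,L]$, and fix $1/2<a<1$. With probability at least $1-2e^{-2M^{2a-1}}$, condition (3) holds with $s=S=L/M$ and $\Delta=2M^a$. So, *with at least this probability, recovery is exact when*

$$n>p(1-p^2)^{(1-p)/p}M+4M^a.$$

### 3.4 Continuously distributed errors

Now let $F$ be any continuous distribution function of an error size. For $0<\eta<1$, put

$$h=(1+\eta)^p-\eta^p<1,\qquad\omega=\sup_{t>0}P(|d_1-t|<\eta t).$$

The function $F(e^x)$ is uniformly continuous, so $\omega\to0$ as $\eta\to0$. For fixed $\eta$, we have $h\to0$ as $p\to0$.

With $r=|x-t|/t$, we have $g_t(x)\le(1+r)^p-r^p$, which decreases in $r$. Hence

$$g_t(x)\le h\qquad\text{whenever }|x-t|\ge\eta t. \tag{8}$$

By (7) and the Borel–Cantelli lemma, almost surely at most $(\omega+o(1))M$ errors satisfy $|d_i-t|<\eta t$, uniformly in $t$. So

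$$\sup_t\sum_i g_t(d_i)\le\big(h+(1-h)\omega+o(1)\big)M.$$

For small $\eta$ the coefficient is below $1$. It becomes arbitrarily small if we choose first $\eta$ and then $p$ small.

Thus, *almost surely for large $M$, the estimator is strictly super robust for each fixed $p<1$, and any prescribed positive ratio $n/M$ suffices once $p$ is small enough.*

## 4. Strict Super Robustness for Rotations

### 4.1 Rotations of the plane

For rotations through $\theta$ and $\theta_b$,

$$|T(I)-T_b(I)|=t|I|,\qquad t=2|\sin((\theta-\theta_b)/2)|.$$

Discard zero inputs, which contribute equally to every $D_T$. In this subsection, let $d_i$ be the relative error $|O_{n+i}-T_b(I_{n+i})|/|I_{n+i}|$, and let $\mu$ put mass $|I_{n+i}|^p$ at $d_i$. As in (2),

$$D_T-D_{T_b}\ge t^p\Big(\sum_{i=1}^n|I_i|^p-\int g_t\,d\mu\Big). \tag{9}$$

Suppose that the gaps lie in $[s,S]$ and that $0<b\le|I_{n+i}|\le B$. Then (3) holds with $s/B^p$, $S/b^p$ and $B^p$ in place of $s$, $S$ and $\Delta$. By (4), *the ideal rotation is the unique minimizer when*

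$$\sum_{i=1}^n|I_i|^p>B^p\left[2+p\left(\frac{1-p^2}{\kappa}\right)^{(1-p)/p}\frac{d_M}{s}\right], \tag{10}$$

*where $\kappa$ is computed with $R=(S/s)(B/b)^p$.* The bracket is at most $2+2p\,d_M/s$.

Condition (10) replaces (55) of [1]. That formula divides by the largest gap, and it fails as printed if its undefined $r$ is read as the ratio $S/s$ of that section. For a counterexample, let $T_b$ be the identity and $Q$ the rotation through $60^\circ$. Take five good inputs $(1,1)/\sqrt2$. Take seven noise inputs of lengths $\varepsilon,1,\dots,1$, with outputs $I+d_i(QI-I)$, where $d_i=1+(i-1)\varepsilon$. The printed condition holds for small $\varepsilon$, but $D_Q\to5$ and $D_{T_b}\to6$.

### 4.2 Higher dimensions

In $\mathbb R^3$, spacing alone gives no bound like (10). Let $T_b$ be the identity and let all inputs have length one. A single half-turn can fit noise with $d_i=2i/M$ exactly, and it beats $T_b$ whenever $n<M/(p+1)$. We therefore replace the plane-by-plane reduction (56) of [1] by an application of (8), which works for any group of affine maps.

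Let all inputs lie in the ball $|x|\le B$, and let $d_i$ again be the absolute error. For $T\ne T_b$, put

$$u(x)=|T(x)-T_b(x)|,\qquad t=\max_{|x|\le B}u(x).$$

Assume that the good inputs are nondegenerate: for a fixed $\gamma>0$, we have $\sum_{i\le n}u(I_i)^2\ge\gamma nt^2$ for all $T$. This holds if the second-moment matrix of the good vectors $(I_i,1)$ has least eigenvalue at least $\gamma(1+B^2)$. Since $u\le t$, the good observations contribute at least $\gamma nt^p$ to $D_T$.

Let $M_T$ count the noise observations with $|d_i-u(I_{n+i})|<\eta\,u(I_{n+i})$. Passing from $T_b$ to $T$ lowers the cost of each of these by at most $t^p$. By (8), it lowers the cost of every other noise observation by at most $ht^p$. Hence

$$D_T-D_{T_b}\ge t^p(\gamma n-hM-M_T). \tag{11}$$

For rotations, $u(x)\le2|x|$. So if every $d_i>2|I_{n+i}|$, a small $\eta$ makes $M_T=0$ for all $T$. In this case *recovery is exact for small enough $p$, whatever the value of $M$.*

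Suppose instead that the pairs $(I_{n+i},d_i)$ are independent and identically distributed, with $d_i$ continuously distributed and independent of $I_{n+i}$. Conditioning on the input shows that the event counted by $M_T$ has probability at most $\omega$. This event is given by two quadratic inequalities,

$$(1-\eta)^2u(I)^2<d^2<(1+\eta)^2u(I)^2.$$

By the Vapnik–Chervonenkis theorem [8, Chapter II], empirical frequencies converge almost surely to probabilities, uniformly over all sets defined by two quadratic inequalities in a fixed dimension. So $\sup_TM_T\le(\omega+o(1))M$.

Given $\varepsilon>0$, choose $\eta$ and then $p$ so that $\omega+h<\gamma\varepsilon$. By (11), *almost surely for large $M$, recovery is exact whenever $n\ge\varepsilon M$.* This covers rotations and Euclidean transforms in every dimension.

## 5. Robustness and Super Robustness for Euclidean Transforms

Let $T(x)=Qx+a$ and $T_b(x)=Q_bx+a_b$, where $Q$ and $Q_b$ are rotations, and suppose that all $|I_i|\le B$.

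Replacing $Q$ by $Q_b$ moves each $T(I_i)$ by at most $2B$. Since $x^p$ is subadditive, this changes $D_T$ by at most $N(2B)^p$. The resulting map differs from $T_b$ by a constant vector, so (2) gives

$$D_T-D_{T_b}\ge(n-K')\,|a-a_b|^p-N(2B)^p.$$

Here we may take $K'=M$ for arbitrary noise, or $K'=K$ under (3). Thus, *if $n>K'$, every minimizer satisfies*

$$|a-a_b|\le2B\left(\frac{N}{n-K'}\right)^{1/p}.$$

The bound is unchanged when all errors are multiplied by the same factor. The two choices of $K'$ give the robustness and super robustness statements (58) and (59) of [1], without their factor $(1+\varepsilon)/(1-\varepsilon)$.

## 6. Strict Robustness and Super Robustness for Scaling

For $T(I)=\sigma I$ and $T_b(I)=\sigma_bI$, we have $|T(I)-T_b(I)|=t|I|$ with $t=|\sigma-\sigma_b|$. So (9) holds unchanged. Since $g_t\le1$, *recovery is exact for arbitrary noise when*

$$\sum_{i\le n}|I_i|^p>\sum_{i>n}|I_i|^p.$$

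*For spaced relative errors, recovery is exact under (10), which permits a noise majority.*

Some spreading hypothesis is needed, even when the noise outputs tend to infinity as in Section 7 of [1]. With unit inputs, a majority satisfying $O=\sigma I$ makes $\sigma$ the estimate, however large it is.

## 7. Conclusions

Gao's bound follows from two facts. The level sets of the gain $g_t$ are intervals, and spread-out errors fill an interval roughly in proportion to its length. The resulting estimate (4) needs no restriction on $R$ and applies to weighted and random errors. For rotations, (10) and (11) take the place of the printed formulas (55) and (56) of [1].
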